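# How many spins can a Cox distribution replace?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cox distribution, in which binary spins are drawn independently given a Gaussian latent vector, is a common substitute for the Ising distribution. Comparisons of means and covariances suggest that the substitution is legitimate wherever mean field theory works. This article asks how many spins can be observed *jointly* before the substitution is detected. For the Sherrington–Kirkpatrick model with $N$ spins, Gaussian couplings and no external field, in its paramagnetic phase, the answer is $N^{3/4}$. At inverse temperature $0<\beta<1$, the total variation distance between the law of $tN^{3/4}$ spins and the nearest Cox distribution converges in probability to $\operatorname{erf}\big(\beta^4t^2/[4\sqrt3(1-\beta^2)^2]\big)$. The error comes from a four-spin interaction created by the unobserved spins. At this scale, no family of models described by $o(N^{7/4})$ bits does better, and the exponent $7/4$ is sharp. The dichotomized Gaussian has the same threshold $N^{3/4}$.

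## I. Introduction

The Ising distribution
$$P(s)\propto\exp\Big(\sum_{i<j}J_{ij}s_is_j\Big),\qquad s\in\{-1,1\}^N,\tag{1}$$
written here without external fields, is a standard model for correlated binary data such as neural activity [2]. It is often replaced by a latent variable model which is easier to sample. In the *Cox distribution*, one draws $r\sim\mathcal N(\mu,\Sigma)$, and then independent spins with probabilities $e^{r_is_i}/2\cosh r_i$. In the *dichotomized Gaussian* [3], one sets $s_i=\operatorname{sign}(r_i)$.

Wohrer [1] studied this replacement by giving (1) a latent field of its own. Choose self-couplings $J_{ii}$ which make $J$ positive definite, and let $r\mid s\sim\mathcal N(Js,J)$. Then $s$ given $r$ follows the Cox rule, and only the law of $r$ is non-Gaussian. Weak coupling expansions and numerical tests of covariances led to the proposal that the replacement is valid in the "mean field domain". The reference example of this domain is the paramagnetic phase of the Sherrington–Kirkpatrick (SK) model.

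Covariances involve two spins at a time. A recording typically involves many units, though only a small part of the network. I therefore ask: *for how large a subpopulation does some Cox distribution reproduce the whole joint law?*

The closest rigorous results concern approximation by independent spins. In the zero-field SK model with $\beta<1$, any $o(\sqrt N)$ given spins are asymptotically independent. This goes back to Talagrand [6]; see Genovese, Mikulincer and Piana [7, Corollary 1.3], who also show a breakdown in $\chi^2$ distance at $\sqrt N$. Arnese and Lacker [8] give general criteria for such independence, and [9] computes a total variation profile for the critical Curie–Weiss model. The SK covariance matrix is known precisely [10]. In neuroscience, perturbative arguments show that the success of pairwise models on small subpopulations need not extend to large ones [4], and the interactions induced by hidden units have been discussed in [5]. I know of no earlier threshold for approximating spin glass marginals by a family of *correlated* distributions.

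I first state the results (Section II). I then show that weakly coupled Ising distributions are very close to Cox distributions (Section III), and that the observed spins follow such an Ising distribution up to an explicit four-spin term (Section IV). An information bound shows that no choice of parameters can absorb this term (Section V). The longer computations are in the Appendices.

## II. Distance to the Cox family

Throughout, the couplings $J_{ij}\sim\mathcal N(J_0/N,\beta^2/N)$, $i<j$, are independent, with fixed
$$0<\beta<1,\qquad 0\le J_0<1.$$
Let $P_k$ be the law of $(s_1,\dots,s_k)$ under (1), for given couplings. Set
$$b=\frac{\beta^2}{1-\beta^2},\qquad \Theta(t)=\operatorname{erf}\Big(\frac{b^2t^2}{4\sqrt3}\Big),\qquad\Theta(\infty)=1.$$
Total variation (TV) takes values in $[0,1]$. Limits are taken as $N\to\infty$, in probability unless stated otherwise.

**Theorem 1.** *Suppose $k/N^{3/4}\to t\in[0,\infty]$. Then*
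$$\inf_{Q\ \mathrm{Cox}}\mathrm{TV}(P_k,Q)\longrightarrow\Theta(t).$$
*The corresponding infimum over dichotomized Gaussians is at least $\Theta(t)-o_P(1)$, and tends to $0$ if $t=0$.*

The infimum runs over all $(\mu,\Sigma)$, so these parameters may depend on the whole matrix $J$. The lower bound has a cause which is not specific to Gaussian latent variables.

**Theorem 2.** *Suppose $k/N^{3/4}\to t\in(0,\infty)$.*

*(a) If $\mathcal M_N$ is a nonrandom family of distributions on $\{-1,1\}^k$ with $\log|\mathcal M_N|=o(N^{7/4})$, then $\min_{Q\in\mathcal M_N}\mathrm{TV}(P_k,Q)\ge\Theta(t)-o_P(1)$.*

*(b) Some zero-field Ising distribution on the $k$ spins is at distance $\Theta(t)+o_P(1)$ from $P_k$.*

*(c) There are nonrandom families with $\log|\mathcal M_N|=O(N^{7/4}\log N)$ for which the minimum tends to $0$.*

After rounding of parameters, (a) covers all Ising distributions on $k$ spins whose parameters are bounded by a fixed power of $N$. At the threshold, the best of these and the best Cox distribution are therefore equally accurate.

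### The moment-matched Cox distribution

The Cox distribution called optimal in [1] copies the moments of the Ising latent field. It has $\mu^\star=0$ and $\Sigma^\star=J+J\,\mathrm{Cov}_P(s)\,J$, where $J$ includes the self-couplings. Let $Q_k^\star$ be its marginal on the first $k$ spins.

**Proposition 3.** *Let $J_0=0$, and let all self-couplings equal a constant $\lambda>2\beta$. If $k/\sqrt N\to\infty$, then $\mathrm{TV}(P_k,Q_k^\star)\to1$.*

Thus this choice does not get past the scale already reached by independent spins (Appendix E). The construction that reaches $N^{3/4}$ sums out the unobserved spins first, and introduces a latent field afterwards.

## III. Cox approximations at weak coupling

Write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a symmetric $k\times k$ matrix $K$, let $\Pi_K(s)\propto e^{s^\top Ks/2}$.

**Proposition 4.** *There are absolute constants $C,c_0>0$ such that, if $\|K\|\le c_0$, some Cox distribution $Q$ and some dichotomized Gaussian $Q'$ satisfy*
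$$\mathrm{KL}(Q\|\Pi_K)\le Ck\|K\|^7,\qquad \mathrm{KL}(Q'\|\Pi_K)\le Ck\|K\|^6.$$

Both distributions are explicit (Appendix A). The first is a lowest-order version of the variational Cox approximation of [1]. Below, $\|K\|=O(\sqrt{k/N})$, so the first bound vanishes even at the threshold.

## IV. The effect of the hidden spins

Until the last step of Section V, assume $0<t<\infty$. Appendix B shows that $J_0$ changes $P_k$ by $o_P(1)$ in total variation, so I take $J_0=0$. Constants $C$ may now depend on $\beta$ and $t$. Set
$$\gamma=\beta^2/N,\qquad\varepsilon=\sqrt{k/N},\qquad\sigma^2=b^4t^4/6.$$
Then $\varepsilon\asymp N^{-1/8}$, $k\varepsilon^6\to t^4$ and $\Theta(t)=\operatorname{erf}(\sigma/2\sqrt2)$. I give $J$ independent diagonal entries $\mathcal N(\gamma,2\gamma)$. This leaves $P$ unchanged and makes the law of $J$ orthogonally invariant.

### Sequential fields

A positive distribution $\pi$ on $\{-1,1\}^k$ is determined by its *sequential fields* $u_i(s_{<i})$, defined by $\pi(s_i\mid s_{<i})=e^{s_iu_i}/2\cosh u_i$. If $\pi'$ has fields $u_i-d_i$, Taylor's formula gives
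$$\log\frac{\pi}{\pi'}=\sum_id_i(s_i-\tanh u_i)+\frac12\sum_id_i^2\operatorname{sech}^2\bar u_i,\tag{2}$$
with $\bar u_i$ between the two fields. Under $\pi$, the first sum is a martingale with predictable variance at most $\sum d_i^2$. So $\mathrm{TV}(\pi,\pi')\to0$ if $\sum d_i^2\to0$ in $\pi$-probability. If this sum is only tight, $\pi$ is still contiguous to $\pi'$: events negligible under $\pi'$ are negligible under $\pi$.

### Linear and cubic fields

Let $H=\{k+1,\dots,N\}$ be the hidden sites, and define
$$M=(1+\beta^2)I-J,\qquad G=(M_{HH})^{-1},\qquad W=J_{H,\le k},\qquad X=GW.$$
Write $W_j,X_j\in\mathbb R^H$ for the columns of $W$ and $X$. Products and powers of vectors are taken coordinatewise. For $i\le k$, with $F=\{i+1,\dots,N\}$, set
$$L_{ij}=J_{ij}+J_{iF}(M_{FF})^{-1}J_{Fj}\quad(j<i),\qquad \ell_i=\sum_{j<i}L_{ij}s_j,\tag{3}$$
$$U_i=\sum_{j<l<n<i}s_js_ls_n\,X_jX_lX_n,\qquad\Phi_i=-2GU_i,\qquad\delta_i=W_i\cdot\Phi_i.\tag{4}$$
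The matrix $L$ is strictly lower triangular. Note that $\Phi_i$ depends only on $(J_{HH},W_{<i},s_{<i})$, and that $\sum_is_i\delta_i$ is a four-spin interaction.

Let $R$ have sequential fields $\ell_i$, and let $\tilde P$ have sequential fields $\ell_i+\delta_i$.

**Proposition 5.** *Let $K=L+L^\top-L^\top L$.*

*(i) $\mathrm{TV}(P_k,\tilde P)\to0$.*

*(ii) Under $P_k$, both $\sum\delta_i^2$ and $\gamma\sum|\Phi_i|^2$ tend to $\sigma^2$, and $\max|\delta_i|\to0$.*

*(iii) With probability tending to one, $\|L\|\le C\varepsilon\log k$ and $\|K\|\le C_\beta\varepsilon$, where $C_\beta$ depends only on $\beta$. Moreover $\mathrm{TV}(R,\Pi_K)\to0$, and $\max|\ell_i|\to0$ under $R$.*

*(iv) With probability tending to one, $\mathrm E_{\Pi_K}(\Phi_i\cdot D)^2\le C\varepsilon^6|D|^2$ for all $i\le k$ and all $D\in\mathbb R^H$.*

Parts (i)–(ii) are proved in Appendix C, and parts (iii)–(iv) in Appendix D.

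For the rest of the main text, round the entries of $L$ to multiples of $N^{-2}$, and replace $L$ by $0$ if $\|L\|>1$. By (2), Proposition 5 is unaffected, with $K$ kept as above. Now $R$ takes at most $e^{Ck^2\log N}$ values.

### The upper bounds

By (i), (ii) and (2), $\tilde P$ is contiguous to $R$, so $\max|\ell_i|\to0$ under $\tilde P$ as well. Pass to subsequences along which these statements hold for almost every realization of the couplings. The martingale central limit theorem [18], applied to (2), gives
$$\log(\tilde P/R)\Rightarrow\mathcal N(\sigma^2/2,\sigma^2)\quad\text{under }\tilde P.$$
Since $\mathrm{TV}(\tilde P,R)=\mathrm E_{\tilde P}(1-R/\tilde P)_+$, it follows that
$$\mathrm{TV}(P_k,R)\to\Theta(t).\tag{5}$$
Together with (iii), this proves Theorem 2(b). Proposition 4 and Pinsker's inequality then give a Cox distribution at distance $\Theta(t)+o_P(1)$ from $P_k$. They also give a dichotomized Gaussian at distance at most
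$$\Theta(t)+C_\beta't^2+o_P(1).\tag{6}$$

For Theorem 2(c), note that $\delta_i=-2X_i\cdot U_i$, so $\tilde P$ is determined by $L$ and $X$. The entries of $X$ are bounded with probability tending to one. Rounding them to multiples of $N^{-5}$ is harmless by (2), and leaves $e^{O(Nk\log N)}$ possibilities.

Finally, the limit law of $R/\tilde P$ under $\tilde P$ has mean one. By Le Cam's first lemma, $R$ is contiguous to $\tilde P$, so (ii) also holds under $R$. With $\eta_i=s_i-\tanh\ell_i$, eq. (2) gives
$$\log\frac{\tilde P}{R}=\sum_i\eta_i\,\Phi_i\cdot W_i-\frac{\sigma^2}2+o_P(1)\quad\text{under }R.\tag{7}$$

## V. Why no other parameters do better

A model selected from a small family carries little information about $W$. I show that the sum in (7) consequently remains Gaussian, even given the selected model and the configuration $s$.

### Proof of Theorem 2(a)

Enlarge $\mathcal M_N$ to contain all possible values of $R$. This is allowed because $k^2\log N=o(N^{7/4})$. Let $Q$ minimize $\mathrm{TV}(P_k,\cdot)$ over $\mathcal M_N$, and put $\theta=(R,Q)$.

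Talagrand's inequality [16] states that any law $\pi$ on $\mathbb R^n$ can be coupled to the standard normal law with mean squared distance at most $2\,\mathrm{KL}(\pi\|\mathcal N(0,I))$. I apply it column by column, in the manner of Marton [17]. Conditionally on $(\theta,J_{HH},W_{<i})$, take an optimal coupling
$$W_i=\sqrt\gamma\,(g_i+D_i),$$
with $g_i$ standard normal, using fresh auxiliary randomness for each $i$. By the chain rule for mutual information,
$$\sum_i\mathrm E|D_i|^2\le2\sum_iI(W_i;\theta\mid J_{HH},W_{<i})\le4\log|\mathcal M_N|=o(N^{7/4}).\tag{8}$$

Now draw $s\sim R$, independently of everything else given $\theta$. The sum in (7) becomes
$$\sqrt\gamma\sum_i\eta_i\,\Phi_i\cdot g_i+\sqrt\gamma\sum_i\eta_i\,\Phi_i\cdot D_i.\tag{9}$$

For the first term, condition on $(\theta,s,J_{HH})$ and reveal the pairs $(W_i,g_i)$ in order. Each $g_i$ is independent of the past, and $\eta_i\Phi_i$ is determined by the past. This term is therefore a Brownian motion evaluated at the time $\gamma\sum\eta_i^2|\Phi_i|^2$, which tends to $\sigma^2$. On an enlarged probability space it equals $\sigma Z+o_P(1)$, with $Z$ standard normal and *independent of $(\theta,s)$*.

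For the second term, condition instead on $J$ and all the $g_i$, and reveal the spins in order. This is a martingale with predictable variance at most $\gamma\sum(\Phi_i\cdot D_i)^2$. If $s$ were drawn from $\Pi_K$, Proposition 5(iv) would bound the conditional mean of this quantity by
$$C\gamma\varepsilon^6\sum_i|D_i|^2\le CN^{-7/4}\sum_i|D_i|^2,$$
which tends to zero by (8). Since $\mathrm{TV}(R,\Pi_K)\to0$, the predictable variance also vanishes in probability under $R$. Hence the second term of (9) is $o_P(1)$.

Thus $\tilde P(s)/R(s)-e^{\sigma Z-\sigma^2/2}\to0$. The convergence holds in $L^1$, since both variables are positive with mean one. The variable $Y=Q(s)/R(s)$ has mean one and is independent of $Z$. The function $f(y)=\mathrm E\min(e^{\sigma Z-\sigma^2/2},y)$ is concave, so
$$1-\mathrm E\,\mathrm{TV}(\tilde P,Q)=\mathrm E\min(\tilde P/R,Y)=\mathrm Ef(Y)+o(1)\le f(1)+o(1).$$
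A Gaussian integral gives $f(1)=1-\Theta(t)$. So $\mathrm{TV}(P_k,Q)$ has mean at least $\Theta(t)-o(1)$. By (5), it is also at most $\Theta(t)+o_P(1)$. Being bounded, it converges to $\Theta(t)$. The minimum over the original family is no smaller. ∎

### Proof of Theorem 1

Every Cox distribution and every dichotomized Gaussian can be written as
$$s_i=\operatorname{sign}\big(u_i\cdot(1,g,\zeta_i)\big).$$
Here $u_i$ is a unit vector of $\mathbb R^{k+2}$, $g\sim\mathcal N(0,I_k)$, and the $\zeta_i$ are independent with density $\frac12\operatorname{sech}^2$.

Let $\nu$ be the norm of the last $k+1$ coordinates of $u_i$. For $x\le1/2$, a density bound and Chebyshev's inequality give
$$\Pr\big(|u_i\cdot(1,g,\zeta_i)|\le x\big)\le C\min(x/\nu,\nu^2)\le Cx^{2/3}.$$
Taking $x=k^{-3}$ shows that moving $u_i$ by $k^{-4}$ changes $s_i$ with probability $O(k^{-2})$. Both families therefore lie within distance $O(1/k)$ of a nonrandom set of $e^{O(k^2\log k)}$ distributions. Theorem 2(a) gives the lower bounds for $0<t<\infty$.

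Both families are closed under taking marginals, so both infima are nondecreasing in $k$. The cases $t=0$ and $t=\infty$ follow by comparison with small and large fixed $t$, using (6) for the dichotomized Gaussian. ∎

## VI. Discussion

In the zero-field paramagnetic SK model, the replacement proposed in [1] is valid in total variation for subpopulations of $o(N^{3/4})$ spins. This is well beyond the range of independent spins. Far past the threshold, a single configuration suffices to tell the true law from any given Cox distribution, although the model remains in the mean field domain.

The constant in the profile is small at moderate coupling. For $\beta=1/2$, the reference value in [1], $\Theta$ reaches $1/2$ at $t\approx5.5$, and $5.5N^{3/4}$ exceeds $N$ until $N\approx900$. This suggests that the breakdown would be hard to see with a hundred spins.

I have not determined the exact profile for the dichotomized Gaussian, only its threshold. Nor do the proofs cover external fields. A field would let the hidden spins create three-spin interactions, and counting their variance suggests a threshold at $N^{2/3}$. I leave this as a conjecture.

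## Appendix A: Weak coupling estimates

### An entropy inequality

Let $\partial_jf=\frac12(f|_{s_j=1}-f|_{s_j=-1})$. If $0\prec B\preceq I/2$, then for every positive distribution $Q$ and every function $f$,
$$\mathrm{KL}(Q\|\Pi_B)\le\sum_j\mathrm E_Q\Big(\partial_j\log\frac Q{\Pi_B}\Big)^2,\qquad \mathrm{Var}_{\Pi_B}f\le2\sum_j\mathrm E_{\Pi_B}(\partial_jf)^2.\tag{A1}$$
This is the argument of Bauerschmidt and Bodineau [15] (see also [7]), which I recall in the form needed.

Attach $r\mid s\sim\mathcal N(Bs,B)$ to both distributions. Let $A$ be the mean divergence between the two conditional laws of $s$ given $r$. Under $\Pi_B$, the potential of $r$ has Hessian at least $B^{-1}-I\succeq I$. By the Bakry–Émery criterion, the divergence between the two laws of $r$ is at most $\frac12\mathrm E_Q|\mathrm E_Q[s|r]-\tanh r|^2$. This is at most $A$, by Pinsker's inequality in each coordinate and superadditivity with respect to a product law. Hence $\mathrm{KL}(Q\|\Pi_B)\le2A$.

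Tensorization of entropy for the product law $\Pi_B(\cdot|r)$ bounds $A$ by a sum of one-spin divergences. Each is at most half the squared difference of the fields. This proves the first inequality, and linearization gives the second.

Also, $\mathrm E s_is_j=\mathrm E\tanh r_i\tanh r_j$ for $i\ne j$. By the Poincaré inequality for $r$, the off-diagonal part $\Gamma$ of the covariance of $\Pi_B$ satisfies
$$\|\Gamma\|\le2\|B\|.\tag{A2}$$

### The Cox distribution

The case $K=0$ is trivial. Otherwise, put $\lambda=4\|K\|$, and let $B$ be $K$ with its diagonal entries replaced by $\lambda$. Then $\Pi_B=\Pi_K$, and the spectrum of $B$ lies in $[\lambda/2,3\lambda/2]$. Let $Q$ be the centered Cox distribution with
$$\Sigma^{-1}=B^{-1}-(1-\lambda)I.$$
Put $V(r)=(1-\lambda)r^2/2-\log\cosh r$. Completing the square shows that $\log(Q/\Pi_B)$ equals, up to a constant, the value at $x=s$ of
$$\Psi(x)=\log\int\mathcal N(r|Bx,B)\,e^{\sum_iV(r_i)}\,dr.$$
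Let $\mathrm E_x$ be expectation under the normalized integrand, and write $\mu=\mathrm E_xr$ and $\xi=r-\mu$. Then
$$\nabla\Psi=B\,\mathrm E_xV'(r),\qquad\nabla^2\Psi=B\big[\operatorname{diag}\mathrm E_xV''(r)+\mathrm{Cov}_xV'(r)\big]B.$$

The potential of $\mathrm E_x$ has Hessian between $\Sigma^{-1}$ and $\Sigma^{-1}+I$. Its Poincaré constant is therefore at most $2\lambda$, and $\mathrm E_x|\xi_i|^d\le C_d\lambda^{d/2}$. The Brascamp–Lieb and Cramér–Rao inequalities give $\mathrm E_x\xi_i^2=\lambda+O(\lambda^2)$. Integration by parts gives
$$\mu=\Sigma(x-\mathrm E_x\tanh r),\qquad \mathrm E_x\xi_i^3=-\mathrm{Cov}_x\big(\xi_i^2,(\Sigma\tanh r)_i\big)=O(\lambda^{5/2}).\tag{A3}$$
Now $V'(r)=r^3/3-\lambda r+O(|r|^5)$, and $V''=\tanh^2-\lambda$ is bounded. The terms $\lambda\mu_i$ in $\mathrm E_xV'$ and $\lambda$ in $\mathrm E_xV''$ cancel, leaving
$$|\mathrm E_xV'(r_i)|\le C(|\mu_i|^3+|\mu_i|^5+\lambda^{5/2}),\qquad |\mathrm E_xV''(r_i)|+\mathrm E_xV''(r_i)^2\le C(\mu_i^2+\lambda^2).$$
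By the Poincaré inequality, $|(\nabla^2\Psi)_{jj}|\le C\sum_iB_{ij}^2(\mu_i^2+\lambda^2)$.

Along an edge of the cube, each $\mu_i$ changes by at most $4\lambda$. The matrix $(B_{ij}^2)$ has norm at most $C\lambda^2$. Comparing each discrete derivative with the ordinary derivative at $s$, we obtain
$$\sum_j(\partial_j\Psi)^2\le C\lambda^2\sum_i(\mu_i^6+\mu_i^{10}+\lambda^5)+C\lambda^4\sum_i(\mu_i^4+\lambda^4),$$
with $\mu$ evaluated at $s$.

Finally, $\mathrm E_s$ is expectation under $Q(\cdot\mid s)$, so (A3) reads $\mu=\mathrm E_Q[\Sigma(s-\tanh r)\mid s]$. Jensen's inequality, and Hoeffding's inequality given $r$, yield $\mathrm E_Q|\mu_i|^d\le C_d\lambda^d$. Then (A1) gives $\mathrm{KL}(Q\|\Pi_K)\le Ck\lambda^7$.

### The dichotomized Gaussian

Let ${}^\circ$ denote removal of the diagonal. Assume $K=K^\circ$, and put $\lambda=\|K\|$ and $c=\sqrt{2/\pi}$. Define
$$A=c^{-2}K-(1-c^2)c^{-4}(K^2)^\circ.$$
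Let $Q'$ be the law of $s=\operatorname{sign}x$, where $x\sim\mathcal N(0,(I-A)^{-1})$. Given the other coordinates, $x_j\sim\mathcal N(h_j,1)$, where $h=Ax$ has Gaussian coordinates of variance $O(\lambda^2)$. Thus
$$\mathrm E[s_j|x_{-j}]=\operatorname{erf}(h_j/\sqrt2)=ch_j+O(|h_j|^3),\qquad \mathrm E[x_j|x_{-j},s_j]=cs_j+(1-c^2)h_j+O(h_j^2).$$

Write $O_2(\rho)$ for a vector of mean squared norm $O(k\rho^2)$. Conditioning the second relation on $s$ and iterating it gives
$$\mathrm E[h|s]=cAs+c(1-c^2)A^2s+O_2(\lambda^3).$$
By the first relation, the vector with coordinates $n_j=\mathrm E[s_j|s_{-j}]$ is $O_2(\lambda)$, and
$$n=c^2As+c^2(1-c^2)(A^2)^\circ s+O_2(\lambda^3)=Ks+O_2(\lambda^3).$$
The function $|\operatorname{artanh}y-y|$ is convex, and is $O(|h|^3)$ at $y=\operatorname{erf}(h/\sqrt2)$. By Jensen's inequality, $\operatorname{artanh}n=Ks+O_2(\lambda^3)$. Since $\partial_j\log(Q'/\Pi_K)=\operatorname{artanh}n_j-(Ks)_j$, inequality (A1) completes the proof of Proposition 4. ∎

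## Appendix B: Planted model and cavity method

### Change of measure

In the *planted law*, $s$ is uniform and $J=\gamma ss^\top+\sqrt\gamma\,\Xi$. Here $\Xi$ is an independent symmetric Gaussian matrix, with variance $1$ off the diagonal and $2$ on it. Given $J$, the law of $s$ is (1).

The planted law of $J$ has density $Z_N/\mathrm EZ_N$ with respect to the SK law, where $Z_N$ is the partition function. For $\beta<1$, this ratio converges in law to a log-normal variable of mean one [11]. The two laws are therefore mutually contiguous, and statements in probability transfer in both directions. This use of planting follows [12].

Fix $\kappa\in(2\beta,1+\beta^2)$. With probability tending to one, $\|J\|\le\kappa$. The semicircle law, orthogonal invariance and concentration on the sphere give
$$\frac{\operatorname{tr}G}N\to1,\qquad\frac{\operatorname{tr}G^2}N\to\frac1{1-\beta^2},\qquad\max_{m,m'}\Big|(G^2)_{mm'}-\mathbf 1_{m=m'}\frac{\operatorname{tr}G^2}{|H|}\Big|\le\frac{\log N}{\sqrt N},\tag{B1}$$
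the last with probability tending to one. The rest of this appendix, and Appendix C, use the planted law.

### Cavity estimates

The following are versions of the usual cavity and TAP estimates [6]. Li [13] also uses TAP equations with successively fixed spins, to construct a sampler. I include a short derivation at the precision needed here.

Consider $n$ planted spins, $N-2\le n\le N+1$, always with the same $\gamma$. Let $m$ and $\Gamma$ be the mean and covariance of $s$ given $(J,s_{\le p})$. Define
$$q_p^{(n)}=\mathrm Em_n^2,\qquad\Delta_p^{(n)}=N^{-1}+N^{-2}\,\mathrm E\|\Gamma\|_F^2.$$
Now let $n\ge N-1$, $p\le N/2$ and $j>p$. Let $y$ be row $j$ of $J$ without its diagonal entry, and let $\mathcal D$ consist of $s_{\le p}$ and the couplings not involving $j$. Put $\bar m=\mathrm E[s_{-j}|\mathcal D]$, $m^+=\mathrm E[s_{-j}|\mathcal D,y,s_j]$ and $\Delta=\Delta_p^{(n-1)}$. Writing $\mathcal B(u)$ for the law of a spin in field $u$, I claim that
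$$\mathrm E\,\mathrm{KL}\big(\mathrm{law}(s_j|\mathcal D,y)\,\|\,\mathcal B(y\cdot\bar m)\big)\le C\Delta,\tag{B2}$$
$$\mathrm Em_j^2\le\gamma\,\mathrm E|\bar m|^2+C\Delta,\tag{B3}$$
$$\mathrm E|m^+-\bar m|^2\le CN\Delta,\tag{B4}$$
$$\mathrm E\Big[m_j-\tanh\big((Jm)_j-\beta^2(1-|m|^2/N)m_j\big)\Big]^2\le C\Delta^{7/8}.\tag{B5}$$

Condition on $\mathcal D$, and let $\langle\cdot\rangle$ average over $\xi=s_{-j}-\bar m$. The vector $z=s_jy-\gamma\bar m$ is centered and independent of the uniform spin $s_j$. Its density with respect to $\nu=\mathcal N(0,\gamma I)$ is
$$f(z)=\langle e^{z\cdot\xi-\gamma|\xi|^2/2}\rangle.$$
For two independent copies of $\xi$, put $w=\gamma\,\xi^1\cdot\xi^2$. Then $|w|\le4$, $\langle w\rangle=0$ and $\mathrm E\langle w^2\rangle\le\Delta$.

The Hermite component of $f$ of degree $d$ has squared norm $\langle w^d\rangle/d!$. The operator $\mathcal L=z\cdot\nabla-\gamma\operatorname{tr}\nabla^2$ multiplies this component by $d$. Hence
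$$\int\big[(f-1)^2+\gamma|\nabla f|^2+(\mathcal Lf)^2\big]d\nu\le C\langle w^2\rangle.\tag{B6}$$
In particular $\mathrm E\,\mathrm{KL}(f\nu\|\nu)\le C\Delta$, and $\Pr(f(z)<1/2)\le C\Delta$.

If $f$ were $1$, the posterior field on $s_j$ would be $y\cdot\bar m$. So (B2) follows from the chain rule. For (B3), use
$$\tfrac12\mathrm Em_j^2\le I(s_j;y|\mathcal D)\le\mathrm E\,\mathrm{KL}\big(\mathrm{law}(y|s_j,\mathcal D)\|\nu\big)\le\tfrac\gamma2\mathrm E|\bar m|^2+C\Delta.$$
For (B4), note that $m^+-\bar m=\nabla f/f$. Use (B6) where $f\ge1/2$, and the bound $|m^+-\bar m|^2\le4N$ elsewhere.

For (B5), set $\Omega=s_jy\cdot(m^+-\bar m)-\gamma(n-1-|\bar m|^2)$. The identity $|\xi|^2=n-1-|\bar m|^2-2\bar m\cdot\xi$ gives
$$f\Omega=\mathcal Lf-\gamma\bar m\cdot\nabla f.$$
Thus $\mathrm E[\Omega^2;f\ge1/2]\le C\Delta$. All moments of $\Omega$ are bounded, because $y\cdot m^+$ is a conditional expectation of $y\cdot s_{-j}$, and both $y\cdot s_{-j}$ and $y\cdot\bar m$ have bounded moments. Hölder's inequality gives $\mathrm E\Omega^2\le C\Delta^{7/8}$. Averaging $s_j\Omega$ given $(\mathcal D,y)$ yields
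$$y\cdot\bar m=y\cdot m_{-j}-\gamma(n-1-|\bar m|^2)m_j,$$
up to a mean square error $C\Delta^{7/8}$. By (B4), we may replace $\gamma|\bar m|^2$ by $\gamma|m|^2$. The term $J_{jj}m_j$ has mean square $O(1/N)$. Pinsker's inequality in (B2) now gives (B5).

### Summing the errors

I use the pinning argument of [14]. Revealing a free spin $l$ increases $\mathrm Em_j^2$ by $\mathrm E[\Gamma_{jl}^2/\Gamma_{ll}]\ge\mathrm E\Gamma_{jl}^2$. By exchangeability,
$$\Delta_p^{(n)}\le2/N+q_{p+1}^{(n)}-q_p^{(n)}.$$
Adding a spin adds information, so $q_p^{(n)}\le q_p^{(n+1)}$. For $N-2\le n\le N$, eq. (B3) therefore gives
$$(1-\beta^2)q_p\le C(p+1)/N+C(q_{p+1}-q_p).$$
That is, $q_p\le\varrho q_{p+1}+C(p+1)/N$ for some $\varrho<1$. Iterating up to $p=\lfloor N/2\rfloor$ shows that, for these $n$,
$$q_{k+1}^{(n)}\le Ck/N,\qquad\sum_{p\le k}\Delta_p^{(n)}\le Ck/N.\tag{B7}$$

### Removing $J_0$

The bias $J_0$ multiplies (1) by $\omega=e^{J_0\tau^2/2}$, where $\tau=N^{-1/2}\sum s_i$. Draw $s,s'$ independently given $(J,s_{\le k})$. By (B7), $\mathrm E(s\cdot s'/N)^2\to0$.

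The joint law is invariant under flipping $s_i$, $s_i'$ and the couplings of site $i$ together. So $s$ is uniform given the products $s_is_i'$, and $(\tau,\tau')$ converges to a pair of independent standard normal variables. It follows that the conditional mean of any bounded continuous function of $\tau$ converges in $L^2$ to its Gaussian mean.

Since $J_0<1$ and $s$ is uniform, $\omega$ is bounded in $L^d$ for some $d>1$. Hence $\mathrm E[\omega|J,s_{\le k}]\to(1-J_0)^{-1/2}$ in $L^1$. The density $\mathrm E[\omega|J,s_{\le k}]/\mathrm E[\omega|J]$ of the biased marginal with respect to the unbiased one therefore tends to $1$.

## Appendix C: Cubic expansion of the sequential fields

Fix $i\le k$, and put $p=i-1$, $v=bp/N$, $F=\{i+1,\dots,N\}$ and $T=F\setminus H$. Vectors on $H$ are extended by zero to $F$. Let $\mathcal S_i$ be the event that $J$, with row and column $i$ deleted, has norm at most $\kappa$.

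Expectations below are restricted to $\mathcal S_i$, and all estimates are uniform in $i$. Bounds obtained by conditioning on $(s,J_{HH})$ hold on the larger event $\|J_{HH}\|\le\kappa$.

Say that a vector $x$ has *size* $\rho$ if $\mathrm E\sum_m|x_m|^d\le C_dN\rho^d$ for every $d\ge2$. Write $x\approx y$ if $\mathrm E|x-y|^2=o(N\varepsilon^6)$.

### The linear response

Define
$$h=J_{F,<i}s_{<i},\qquad a=(M_{FF})^{-1}h,\qquad a'=Gh_H,\qquad\alpha=a'-\gamma p\,Gs_H.$$
Given $(s,J_{HH})$, the vector $\alpha$ has law $\mathcal N(0,\gamma pG^2)$.

Given $s$, the law of $J$ and the event $\mathcal S_i$ are invariant under orthogonal maps of $\mathbb R^F$ fixing $s_F$. So $a$ is a multiple of $s_F$ plus a spherically symmetric vector orthogonal to $s_F$. Since $|a|\le C\sqrt k$, it has size $\varepsilon$. The same argument in $\mathbb R^H$ shows that $a'$, $X_j$ (for $j<i$) and $Gs_H$ have sizes $\varepsilon$, $N^{-1/2}$ and $1$.

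We have $a_H=a'+GJ_{HT}a_T$, and exchangeability gives $\mathrm E|a_T|^2\le Ck\varepsilon^2$. Thus $a,a',\alpha$ all have size $\varepsilon$, and their differences have mean squared norm $O(N\varepsilon^4)$. By Cauchy–Schwarz, $a^3\approx a'^3\approx\alpha^3$.

### The cubic response

Newton's identity reads
$$6U_i=a'^3-3a'\sum_{j<i}X_j^2+2\sum_{j<i}s_jX_j^3.$$
The last sum has size $kN^{-3/2}=o(\varepsilon^3)$. Given $(s,J_{HH})$, the entries $X_{mj}$ are Gaussian and independent over $j$, with variance $\gamma(G^2)_{mm}$ and mean $\pm\gamma(Gs_H)_m$. By (B1), the vector $\sum_{j<i}X_j^2-v$ has mean squared norm $o(N\varepsilon^4)$. It also has size $\varepsilon^2$. Cauchy–Schwarz gives $6U_i\approx\alpha^3-3v\alpha$, so
$$\Phi_i\approx\Phi^0:=-\tfrac13G(\alpha^3-3v\alpha).\tag{C1}$$

The centered vector $\alpha^3-3v\alpha$ has conditional covariance
$$6(\gamma pG^2)^{\circ3}+9\gamma p\,\Lambda G^2\Lambda,\qquad\Lambda=\operatorname{diag}\big(\gamma p(G^2)_{mm}-v\big),$$
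where ${}^{\circ3}$ is the entrywise cube. Bounding row sums in the first term shows that this matrix has norm $O(\varepsilon^6)$. By (B1), it equals $6v^3I+o_P(\varepsilon^6)$ in norm.

Gaussian hypercontractivity then shows that $\Phi^0$ and $G\Phi^0$ have size $\varepsilon^3$. The gradient of $|\Phi^0|^2$ in $\alpha$ is $-2(\alpha^2-v)(G\Phi^0)$, so the Gaussian Poincaré inequality bounds its conditional variance by $CN\varepsilon^{12}$. Also $\mathrm E(s_H\cdot\Phi^0)^2\le CN\varepsilon^6$. With (C1) and $\sigma_i^2=\frac23bv^3$, we obtain
$$\mathrm E\big|\gamma|\Phi_i|^2-\sigma_i^2\big|=o(\varepsilon^6),\qquad\gamma^2\,\mathrm E(s_H\cdot\Phi_i)^2=o(\varepsilon^6).\tag{C2}$$

Under the planted law,
$$\delta_i=\gamma s_i\,s_H\cdot\Phi_i+\sqrt\gamma\,|\Phi_i|Z_i.$$
Here $Z_i$ is standard normal, independent of $s$ and of the couplings outside row $i$. In particular the $Z_i$ are independent. By (C2), $\sum_i(\delta_i-\sigma_iZ_i)^2\to0$. Finally, $\max\sigma_i^2=O(1/k)$ and
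$$\sum_{i\le k}\sigma_i^2=\frac{2b^4}{3N^3}\sum_{p<k}p^3\to\frac{b^4t^4}6=\sigma^2.$$
This proves Proposition 5(ii).

### An approximate solution of the TAP equation

Let $\chi(y)=\operatorname{artanh}y-y$. Let $z$ be $a+\Phi^0$ with its coordinates clipped to $[-\sqrt\varepsilon,\sqrt\varepsilon]$. The size estimates give
$$z\approx a+\Phi^0,\qquad\chi(z)\approx\alpha^3/3,\qquad vz\approx v\alpha.$$
The vector $M_{FF}\Phi^0$ equals $v\alpha-\alpha^3/3$ on $H$. Its coordinates on $T$ are $-W_j\cdot\Phi^0$. Their total mean square is $O(k\varepsilon^6)$, since these columns are independent of $\Phi^0$ given $s$. Therefore
$$\rho:=(M_{FF}-vI)z+\chi(z)-h\approx0.\tag{C3}$$
Moreover $|z|^2=|\alpha|^2+o_P(k)=bp+o_P(k)$, and $|z|^2/k$ has bounded moments. Hence
$$\rho':=(|z|^2-bp)\,z/N\approx0.\tag{C4}$$

### Comparison with the true magnetizations

Let $\bar m^{(i)}$ be the cavity mean with spin $i$ removed and $s_{<i}$ revealed. Write $x=\bar m^{(i)}_F$ and $q=(p+|x|^2)/N$. Define
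$$\mathcal G_i=\mathcal S_i\cap\{q\le(1+\beta^2-\kappa)/2\}.$$
These events hold simultaneously with probability tending to one. Indeed, Doob's inequality and (B7) give $\max_{i\le k}|\mathrm E[s|J,s_{\le i}]|^2=O_P(k)$. Summing (B4) over $i$ transfers this bound to the vectors $\bar m^{(i)}$.

By (B5), applied to $N-1$ spins,
$$x=\tanh\big(h+J_{FF}x-\beta^2(1-q)x\big)+e,\qquad\mathrm E|e|^2\le CN\big(\Delta_p^{(N-2)}\big)^{7/8}.$$
Consider the map $\mathcal T(y)=(M_{FF}-\beta^2qI)y+\chi(y)$, with $q$ held fixed. On $\mathcal G_i$ it is uniformly strongly monotone, because $\chi$ is increasing. The last display gives $|\mathcal T(x-e)-h|\le C|e|$. Since $\beta^2(1+b)=b$, we also have
$$\mathcal T(z)-h=\rho-\beta^2(|x|^2-bp)\,z/N.$$
It follows that
$$|x-z|\le C\big(|e|+|\rho|+|\rho'|\big)+C\,\frac{|z|(|x|+|z|)}N\,|x-z|.$$
The last coefficient is $O(\sqrt\varepsilon)$, so that term can be absorbed. By (C1), (C3) and (C4),
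$$\mathrm E\big[|x-a-\Phi_i|^2;\mathcal G_i\big]\le CN\big(\Delta_p^{(N-2)}\big)^{7/8}+o(N\varepsilon^6).$$

The cavity field $\hat u_i=J_{i,<i}s_{<i}+J_{iF}x$ satisfies
$$\hat u_i-\ell_i-\delta_i=J_{iF}(x-a-\Phi_i).$$
Given $s$, row $i$ is independent of $x$, $a$, $\Phi_i$ and $\mathcal G_i$, and $\mathrm E[(J_{iF}y)^2|s]\le2|y|^2/N$ for fixed $y$. By (B7) and concavity,
$$\sum_{i\le k}\mathrm E\big[(\hat u_i-\ell_i-\delta_i)^2;\mathcal G_i\big]\le CkN^{-7/8}+o(k\varepsilon^6)\to0.$$
Let $\hat P$ have sequential fields $\hat u_i$. By (B2) and (B7), $\mathrm E\,\mathrm{KL}(P_k\|\hat P)\le Ck/N$. So $\sum_i(\hat u_i-\ell_i-\delta_i)^2\to0$ under $\hat P$ too, and (2) gives $\mathrm{TV}(\hat P,\tilde P)\to0$. This proves Proposition 5(i). ∎

## Appendix D: The pairwise part

Here $J$ has the SK law, and all matrix bounds hold with probability tending to one.

### Norms of $L$ and $K$

The Schur complement of $M_{HH}$ in $M$ is
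$$A=(1+\beta^2)I-J_{\le k,\le k}-W^\top GW.$$
Since $W$ is independent of $G$, the Hanson–Wright inequality and a net of the unit sphere give $\|A-cI\|\le C_\beta\varepsilon$, where $c=1+\beta^2-\gamma\operatorname{tr}G\to1$.

Eliminate the indices $k,k-1,\dots,1$ in turn. By (3), this factorizes $A$ as
$$A=(\Lambda-L)^\top\Lambda^{-1}(\Lambda-L),$$
where $\Lambda$ is diagonal, with entries between the extreme eigenvalues of $A$. So $L$ is the strictly lower part of $cI-A+L^\top\Lambda^{-1}L$.

Taking the strictly lower part multiplies norms by at most $C\log k$, as one sees by splitting into dyadic blocks. Thus $\|L\|\le C(\varepsilon+\|L\|^2)\log k$. The same holds for every matrix on the segment from $cI$ to $A$, and continuity gives $\|L\|\le\lambda:=C\varepsilon\log k$. Then $K=\Lambda-A+O(\lambda^2)$ has norm at most $C_\beta\varepsilon$, after enlarging $C_\beta$.

### From $R$ to $\Pi_K$

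Put $\psi(x)=x^2/2-\log\cosh x$, so that $|\psi'(x)|\le|x|^3$ and $|\psi''(x)|\le x^2$. By the definition of $K$, we have $R\propto\Pi_Ke^{\Psi}$ with $\Psi=\sum_i\psi(\ell_i)$. Taylor's formula gives
$$\partial_j\Psi=(L^\top\psi'(\ell))_j+O\Big(\sum_iL_{ij}^2(\ell_i^2+\lambda^2)\Big).$$
By (A1),
$$\mathrm{KL}(R\|\Pi_K)\le C\lambda^2\,\mathrm E_R\sum_i(\ell_i^6+\lambda^6).\tag{D1}$$

Let $\tilde L=(I-L)^{-1}L$, a strictly lower triangular matrix of norm at most $2\lambda$. From $s=\eta+\ell-\psi'(\ell)$ we get
$$\ell=\ell^0-\tilde L\psi'(\ell),\qquad\ell^0=\tilde L\eta.$$
By Azuma's inequality, $\max|\ell_i^0|\le\lambda\log k$, except with an $R$-probability smaller than any power of $1/k$. The numbers $x_i=|(\ell-\ell^0)_{\le i}|$ then satisfy $x_1=0$ and
$$x_i\le8\lambda\big(\sqrt k\,\lambda^3\log^3k+x_{i-1}^3\big).$$
Since $\sqrt k\,\lambda^4\log^3k\to0$, induction gives $x_k=o(1)$. Hence $\max|\ell_i|\to0$, and (D1) is at most $C\lambda^2(k\lambda^6\log^6k+1)\to0$. This proves Proposition 5(iii).

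### Covariance of the cubic response

Condition on $G$, and use (B1) and Bernstein's inequality. This gives $\|X\|\le C$, $\max|X_{mj}|\le N^{-1/2}\log N$, and
$$(XX^\top)_{mm}\le C\varepsilon^2,\qquad|(XX^\top)_{mm'}|\le C\sqrt k\,N^{-1}\log N\quad(m\ne m').$$
Bounding row sums,
$$\|(XX^\top)^{\circ3}\|\le C\varepsilon^6+Ck^{3/2}N^{-2}\log^3N\le C\varepsilon^6.\tag{D2}$$

Let $y=GD$ and $f=y\cdot U_i$, so that $\Phi_i\cdot D=-2f$. Both $f$ and its second discrete derivatives are odd, and so have mean zero under $\Pi_K$. Three applications of the variance bound in (A1) give
$$\mathrm Ef^2\le C\sum_{j<i}(\mathrm E\,\partial_jf)^2+C\,y^\top(XX^\top)^{\circ3}y.$$
The second term is at most $C\varepsilon^6|y|^2$, by (D2).

For the first term, let $x^m=(X_{mj})_{j<i}$, and let $\Gamma$ be the off-diagonal covariance of $s_{<i}$. By (A2), $\|\Gamma\|\le C\varepsilon$. We have
$$\mathrm E\,\partial_jf=\sum_my_m\Big[\tfrac12X_{mj}\;x^m\cdot\Gamma x^m-X_{mj}^2(\Gamma x^m)_j\Big].$$
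As a vector in $j$, the first part has norm at most $C\varepsilon^3|y|$, because $|x^m\cdot\Gamma x^m|\le C\varepsilon^3$. The second has norm at most $\max X_{mj}^2\,\|\Gamma\|\,\|X\|_F|y|=o(\varepsilon^3)|y|$. This proves Proposition 5(iv). ∎

## Appendix E: Bias of the moment-matched distribution

Taking marginals decreases total variation, so we may assume $k=o(N)$. Here $J_{ii}=\lambda$. Write $a=1+\beta^2+\lambda$ and $\Gamma=\mathrm{Cov}_P(s)$. El Alaoui and Gaitonde [10, Theorems 1.1 and 1.3] prove that, for $\beta<1$,
$$\mathrm E\|\Gamma\|\le C,\qquad\mathrm E\|(aI-J)\Gamma-I\|_F^2\le C.$$
Hence $\|\Sigma^\star\|=O_P(1)$ and $\|\Sigma^\star-a^2\Gamma+aI\|_F=O_P(1)$.

Put $n=\gamma\binom k2$, which tends to infinity. By exchangeability,
$$\max_{i\le k}|\Sigma_{ii}^\star-a(a-1)|\to0,\qquad\sum_{i<j\le k}(\Sigma_{ij}^\star)^2=O_P(n).$$

Consider the statistic $S=\sum_{i<j\le k}J_{ij}s_is_j$. Its planted law is $\mathcal N(n,n)$. By contiguity, $S/n\to1$ under $P_k$, and $\sum_{i<j\le k}J_{ij}\Gamma_{ij}=n+o_P(n)$.

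Under $Q^\star$, the Hermite expansion gives, uniformly in $i<j\le k$,
$$\mathrm E s_is_j=(d^2+o_P(1))\Sigma_{ij}^\star+O\big((\Sigma_{ij}^\star)^2\big),$$
where $d=\mathrm E\operatorname{sech}^2Y$ and $Y\sim\mathcal N(0,a(a-1))$. So $S$ has mean $(ad)^2n+o_P(n)$. Conditioning on $r$ and applying the Gaussian Poincaré inequality bounds its variance by $C(1+\|\Sigma^\star\|)^2\sum_{i<j\le k}J_{ij}^2=O_P(n)$. Thus $S/n\to(ad)^2$ under $Q_k^\star$, and it remains to show that $ad<1$.

Let $u=a-1$, and let $Y'$ be an equal mixture of $\mathcal N(u,u)$ and $\mathcal N(-u,u)$. It has the same second moment as $Y$. The logarithm of the ratio of its density to that of $Y$ is $\log\cosh y-y^2/2a$ plus a constant, which is strictly concave in $y^2$. The difference of the densities therefore has signs $-,+,-$ as $y^2$ increases.

The function $y\tanh y$ is also strictly concave in $y^2$. Subtracting its chord through the two crossing points gives
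$$aud=\mathrm E[Y\tanh Y]<\mathrm E[Y'\tanh Y']=u.$$
This proves Proposition 3. ∎
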